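# Adversarial Training Reveals Its Own Test Risk in High-Dimensional Regression: A Finite-Sample Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression, the Lasso and smooth M-estimators have shortcut formulas that estimate their test error from one fit. We give such a formula for adversarial training in linear regression. For Gaussian data it uses three numbers: the fraction of nonzero training residuals, their median size, and the dual norm of the fitted coefficients. It applies to every attack norm, every convex penalty (including none) and an unknown covariance. Away from interpolation and from vanishing attacks, its relative error is $n^{-1/2}$ up to logarithms, which is optimal. A second formula attains this rate when the noise distribution is unknown. The proofs rest on a new bound for the density of the solution, which needs neither smoothness nor strong convexity.

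## 1 Introduction

Small perturbations of an input can change the prediction of an accurate model (Goodfellow et al., 2015). Adversarial training responds by minimizing the worst-case loss over such perturbations. To choose its radius, norm and penalty, or to report how robust the result is, one needs an estimate of the adversarial test risk.

This is difficult when the dimension $d$ is comparable to the sample size $n$. The training loss is biased, a validation set uses up data, and leave-one-out cross validation (CV) takes $n$ fits. Asymptotic risk formulas exist (Javanmard et al., 2020), but they involve unknown population parameters.

For many other estimators, one differentiates the fitted model and corrects its residuals. The guarantees for these corrections do not cover adversarial training. Its loss has a kink at zero residual and contains a norm of the coefficients, which may also be nonsmooth. The objective need not be strongly convex either. To our knowledge, it has been open whether its risk can be estimated from a single fit when $d\asymp n$.

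We show that it can, without differentiating the fit. Overfitting moves training points onto the kink, and the number of points there measures the amount of overfitting. We prove three results for Gaussian designs.

- After a correction by one scalar, the training residuals have the distribution of the test residual, up to an error of order $\sqrt{\log(nd)/n}$ (Section 3.1).
- With Gaussian noise, this yields a closed-form risk estimate that takes $O(n)$ operations once the residuals and the coefficient norm are known (Section 3.2).
- With unknown noise, the scalar can be recovered from the dual variables at the cost of further logarithmic factors (Section 3.3).

### 1.1 Related Works

**Adversarial Training.** Javanmard et al. (2020) compute the limiting risk under $\ell_2$ attacks and isotropic Gaussian data. Xing et al. (2021) and Dohmatob and Scetbon (2023) study the population risk and its minimizers. Ribeiro et al. (2023) show that small radii give minimum-norm interpolators when $d>n$. Xing (2023) derives a shortcut CV for a two-stage estimator that shrinks a ridge fit using the known covariance. Our criterion in Section 3.3 has the same form, but our estimator is trained adversarially on the sample itself.

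**Cross Validation.** Approximate leave-one-out formulas are justified for smooth problems by Rahnama Rad and Maleki (2020). Auddy et al. (2024), Lin et al. (2026) and Bellec (2025, 2026) extend the theory to nonsmooth penalties. Wang et al. (2018) propose formulas for nonsmooth losses and support them by experiments. The closest risk estimates are those of Bellec and Shen (2022) and Bellec (2023). They also correct the residuals by one scalar, but compute it from Jacobians of the fit and require a loss with a Lipschitz derivative.

**High-Dimensional Statistics.** The description of a training residual as a proximal map of a test residual goes back to El Karoui et al. (2013). Finite-sample distributional results for the Lasso based on Gordon's inequality have rates $n^{-1/4}$ or slower (Miolane and Montanari, 2021; Celentano et al., 2023). We use a Kac–Rice type bound instead. Maillard et al. (2020) and Asgari et al. (2025) apply Kac–Rice formulas to smooth empirical risks at exponential scale, and Bellec (2025) uses a related conditioning on the fit. Our bound allows nonsmooth objectives and loses only a polynomial factor.

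## 2 Model Setup

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\Phi$ for the standard normal distribution function and $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Data generation model.** We observe $n\ge3$ independent copies of
$$x\sim N(0,\Sigma),\qquad y=x^\top\theta_0+\xi ,$$
collected in $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$. The matrix $\Sigma\succ0$ and the vector $\theta_0$ are arbitrary and unknown. The noise is independent of $x$ and has $\mathbb E\xi^2=\sigma^2\in(0,\infty)$. For some $L\ge1$, it satisfies
$$d_{\rm TV}(\xi,\xi+t)\le L|t|/\sigma\quad\text{for all }t.\tag{2.1}$$
Gaussian noise satisfies (2.1) with $L=1$. Every density of bounded variation satisfies it for some $L$.

**Adversarial training.** Fix an attack norm with dual norm $\|\cdot\|_*$, a radius $\epsilon>0$, and a proper closed convex penalty $\mathcal P$, which may be zero. Maximizing each squared error over the attack gives the objective
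$$\frac12\sum_{i=1}^n\big(|y_i-x_i^\top\theta|+\epsilon\|\theta\|_*\big)^2+\mathcal P(\theta).\tag{2.2}$$
For a minimizer $\hat\theta$, put
$$r=\mathbf y-X\hat\theta,\qquad \rho=\epsilon\|\hat\theta\|_*,\qquad q=\tfrac1n\#\{i:r_i\ne0\}.$$
By the sum and chain rules for subdifferentials, there is a *dual vector* $\alpha\in\mathbb R^n$ such that
$$r_i=\operatorname{sign}(\alpha_i)(|\alpha_i|-\rho)_+,\qquad X^\top\alpha\in B\epsilon\,\partial\|\hat\theta\|_*+\partial\mathcal P(\hat\theta),\qquad B=\sum_i\max(|\alpha_i|,\rho).\tag{2.3}$$
Thus $\alpha_i=r_i+\rho\operatorname{sign}(r_i)$ if $r_i\neq0$, and $|\alpha_i|\le\rho$ otherwise.

**Expected adversarial risk.** Let $U=y-x^\top\hat\theta$ be the residual on a new observation, and let $\mu$ be its law given the training data. Its second moment is
$$\omega^2=\sigma^2+\|\hat\theta-\theta_0\|_\Sigma^2 .$$
The test attack may have its own norm and radius. Let $\rho'\ge0$ be that radius times the corresponding dual norm of $\hat\theta$, which is a known number. The target is
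$$\mathcal R=\mathbb E_{U\sim\mu}(|U|+\rho')^2 .$$
For Gaussian noise it has the familiar form (Javanmard et al., 2020)
$$\mathcal R=\omega^2+2\sqrt{2/\pi}\,\rho'\omega+\rho'^2.\tag{2.4}$$

**Remark 1.** Our bounds depend logarithmically on
$$M=\max\{\omega/\sigma,\ \rho/\sigma,\ \sigma/\rho,\ \|r\|_\infty/\sigma\}.$$
If $\mathcal P$ is minimized at zero, comparison with $\theta=0$ gives $\max(\|r\|_\infty,\sqrt n\rho)\le\|\mathbf y\|_2$. So $\log M=O(\log n)$ with high probability whenever $\|\theta_0\|_\Sigma/\sigma$, $\sup_{\theta\ne0}\|\theta\|_\Sigma/(\epsilon\|\theta\|_*)$ and $\sigma/\rho$ are at most polynomial in $n$.

**Remark 2.** We consider fits with $\rho>0$ and $r\ne0$. If $\rho=0$, then $\hat\theta=0$ and the risk is simply $\mathbb Ey^2$. If $r=0$, then $\hat\theta$ also minimizes (2.2) for the data $(2X,2\mathbf y)$. This rescaling leaves $(\hat\theta,r,\rho)$ unchanged and doubles $\omega$. Hence no formula in these quantities can cover interpolation. When $d<n$, we have $q\ge1-d/n$ almost surely.

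## 3 Analyzing the Residuals of Adversarial Training

We first relate the training residuals to the test residual, and then turn this relation into two risk estimates. All proofs are in the appendix.

### 3.1 Convergence Result

For $\tau>0$, let $\mu_{n,\tau}$ be the empirical distribution of the corrected residuals $r_i+\tau\alpha_i$. Let $\mathcal I$ be the class of intervals and their complements.

**Theorem 1 (Convergence of the corrected residuals).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every minimizer of (2.2) with $\rho>0$ and $r\ne0$, and for each of its dual vectors. There is a $\tau>0$ such that*
$$\sup_{I\in\mathcal I}\Big|\sqrt{\mu_{n,\tau}(I)}-\sqrt{\mu(I)}\Big|\le\eta:=C\sqrt{\frac{\log(ndLM/\delta)}{n}}.\tag{3.1}$$

The constant does not depend on the norm, the penalty, the covariance or $d/n$.

The theorem does not say how to find $\tau$. In least squares one has $\alpha=r$, so the correction only rescales the residuals, and their shape says nothing about $\tau$. In adversarial training, (2.3) gives
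$$|r_i|\le t\iff|r_i+\tau\alpha_i|\le(1+\tau)t+\tau\rho\qquad(t\ge0).\tag{3.2}$$
The correction now both rescales and shifts the nonzero residuals.

### 3.2 The Training Residuals Determine the Test Risk

Since $\rho$ is known, (3.2) raises a question.

*Can the shift and the scale be measured separately, so that $\tau$ cancels?*

For Gaussian noise, two quantiles suffice. Let $m$ be the median size of the nonzero residuals, defined as the least $t$ with $\frac1n\#\{i:|r_i|>t\}\le q/2$. Set
$$a=\Phi^{-1}(1-q/2),\qquad b=\Phi^{-1}(1-q/4),\qquad \boxed{\ \frac1{\hat\omega}=\frac{b-a}{m}-\frac a\rho\ }\tag{3.3}$$
and define $\hat{\mathcal R}$ by substituting $\hat\omega$ into (2.4). The two terms in (3.3) estimate $(1+\tau)/\omega$ and $\tau/\omega$. If no residual vanishes, then $a=0$ and $\hat\omega$ is the usual median estimate of scale.

**Theorem 2.** *Suppose that $\xi\sim N(0,\sigma^2)$, that (3.1) holds, and that $\bar\eta:=\eta/\sqrt q\le1/20$. Then*
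$$\Big|\frac1{\hat\omega}-\frac1\omega\Big|\le C\Big(\frac{\bar\eta}m+\frac{\bar\eta}{\sqrt{m\rho}}+\frac{\bar\eta^2}\rho\Big),\tag{3.4}$$
*and*
$$\Delta:=\Big|\frac\omega{\hat\omega}-1\Big|\le C\bar\eta\,\log(e/q)\Big(1+\frac\omega\rho\Big).\tag{3.5}$$
*If $\Delta\le1/2$, then $|\hat{\mathcal R}/\mathcal R-1|\le6\Delta$ for all $\rho'\ge0$.*

The condition on $\bar\eta$ asks only for logarithmically many nonzero residuals. When $q$ and $\rho/\omega$ are bounded below, the relative error is $O(\eta)$. Weak attacks are also covered: if $q$ and $m/\omega$ are bounded below and $\eta\to0$, then (3.4) gives consistency as soon as $\rho/\omega\gg\eta^2$.

**Remark 3.** The rate is optimal up to the logarithm, even among estimates that use all the data. Take $d=1$ and $\Sigma=\theta_0=\epsilon=\rho'=1$, and let $\mathcal P$ constrain $\theta$ to equal $1$. Then $q=\rho=1$ and $\omega=\sigma$. The models $\sigma^2=1$ and $\sigma^2=1+n^{-1/2}$ have risks that differ by at least $n^{-1/2}$. The Kullback–Leibler divergence between their samples is at most $1/4$, so Le Cam's two-point bound applies.

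### 3.3 Cross Validation with Unknown Noise

Formula (3.3) uses the Gaussian shape of $U$. In general we can use its smoothness. The size of a corrected residual is a piecewise linear function of $|\alpha_i|$, with slope $\tau$ below $\rho$ and slope $1+\tau$ above it. The histogram of the $|\alpha_i|$ therefore jumps at $\rho$ by the factor $(1+\tau)/\tau$. We measure the jump by fitting each side separately, as in tests for a density discontinuity (McCrary, 2008).

Let $\hat F(t)=\frac1n\#\{i:|\alpha_i|\le\rho t\}$. Let $\Pi_-$ and $\Pi_+$ be best uniform approximations of $\hat F$ on $[0,1]$ and $[1,2]$, among polynomials of degree at most $\lceil\log n\rceil$. Define
$$\hat\tau=\Big(\frac{\Pi_-'(1)}{\Pi_+'(1)-\Pi_-'(1)}\Big)_+,\qquad {\rm CV}=\frac1n\sum_{i=1}^n\Big(\min\{|r_i+\hat\tau\alpha_i|,\ \rho\log n\}+\rho'\Big)^2,$$
with $\hat\tau=0$ if the denominator vanishes.

**Theorem 3.** *Fix $\kappa\in(0,1)$, and assume in addition that $\mathbb E\exp\{\xi^2/(L\sigma)^2\}\le2$. There are positive constants $c_\kappa$ and $C_{\kappa,L}$ with the following property. Suppose that (3.1) holds, that $\eta\log^2n\le c_\kappa$, and that*
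$$q\ge\kappa,\qquad\kappa\le\rho/\omega\le1/\kappa,\qquad\|\hat\theta-\theta_0\|_\Sigma\ge\kappa\omega .$$
*Then $|{\rm CV}/\mathcal R-1|\le C_{\kappa,L}\,\eta\log^4n$ for all $\rho'\ge0$.*

The last condition says that estimation error makes up a fixed share of the test error, as is typical when $d\asymp n$.

Both estimates can be used for tuning. Given $N$ choices of radius, norm and penalty, fixed in advance, apply Theorem 1 with $\delta/N$. Suppose that Theorem 2 or 3 bounds every relative error by $\gamma<1$. Then the choice with the smallest estimate has risk at most $(1+\gamma)/(1-\gamma)$ times the best. Each candidate is fitted once, on all the data.

## 4 Conclusion and Future Directions

Under a Gaussian design, the test risk of adversarial linear regression can be read from one fit that does not interpolate. The estimates need no covariance, Hessian or refitting, and their rates are optimal up to logarithms.

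Three questions remain. Our proof uses Gaussian features in an essential way, and we do not know how far the formulas extend beyond them. Adversarial classification is not covered. Finally, interpolating fits need more information than their residuals. For unpenalized $\ell_2$ attacks one can use the ridgeless leave-one-out formula (Hastie et al., 2022), but we know of no counterpart for a general norm.

## A Proofs

Below, $\|\cdot\|$ is the Euclidean norm and $\phi_V$ is the density of $N(0,VI)$ in the dimension of its argument. The variables $Z,Z_1,Z_2,\dots$ are standard normal and independent of everything else.

### A.1 Two Gaussian Computations

**Lemma 1.** *Let $J$ be a symmetric matrix of order $d+1$ with $0\preceq J\preceq I$. Let $\iota$ be a unit vector, $z\ge0$, and $E\succeq0$ a matrix of order $n$. For $W\in\mathbb R^{n\times(d+1)}$ put*
$$D(W)=\det\begin{pmatrix}I-J+z\iota\iota^\top J&W^\top\\-WJ&E\end{pmatrix}.$$

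*(i) We have $D\ge0$. Let $w$ consist of some entries of one row, or of one column, of $W$. Let $W'$ be $W$ with these entries replaced by independent standard normals. Then $D(W)\le(1+\|w\|^2)\,\mathbb ED(W')$.*

*(ii) If $W$ has independent standard normal entries, then for any $\tau_k,\nu_k>0$,*
$$\mathbb ED(W)\le\sum_{k=0}^n\frac{k!}{(\tau_k\nu_k)^k}\Big(1+\frac z{\nu_k}\Big)\det(I-J+\nu_kJ)\det(E+\tau_kI).$$

*Proof.* By continuity we may assume $J\succ0$. With $H=J^{-1}-I+z\iota\iota^\top\succeq0$,
$$D(W)=\det J\cdot\det\begin{pmatrix}H&W^\top\\-W&E\end{pmatrix}.$$

(i) The last matrix has a positive semidefinite symmetric part, so $D\ge0$. The entries of $w$ occur in one row and one column of that matrix, so $D$ has degree at most two in $w$. Hence $D=(1,w)^\top\Gamma(1,w)$ for some $\Gamma\succeq0$. It follows that $D\le(1+\|w\|^2)\operatorname{tr}\Gamma$, and $\operatorname{tr}\Gamma=\mathbb ED(W')$.

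(ii) By rotation invariance, take $H$ and $E$ diagonal, and expand the determinant in principal minors of its skew-symmetric part. Such a minor vanishes unless it selects equally many rows and columns of $W$, say $k$ of each. It is then the squared determinant of a $k\times k$ Gaussian matrix, which has mean $k!$. Writing $S_j$ for the $j$th elementary symmetric function of the eigenvalues, we get
$$\mathbb ED(W)=\det J\sum_{k=0}^{\min(n,d+1)}k!\,S_{d+1-k}(H)\,S_{n-k}(E).$$
Now $\nu^kS_{d+1-k}(H)\le\det(H+\nu I)$ and $\tau^kS_{n-k}(E)\le\det(E+\tau I)$. The matrix determinant lemma gives $\det J\det(H+\nu I)\le(1+z/\nu)\det(I-J+\nu J)$. ∎

**Lemma 2.** *Let $G\in\mathbb R^{n\times d}$ and $\zeta\in\mathbb R^n$ have independent standard normal entries. Fix $\alpha\ne0$ and $h$, and put $A=\|\alpha\|^2$ and $V=1+\|h\|^2$. Let $f(s,v)$ be the joint density of $(-G^\top\alpha,\ Gh+\zeta)$. For all real $\tau,\nu$, with $c=\alpha^\top v$,*
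$$f(s,v)\le\sqrt V\,\phi_A(s+\nu h)\,\phi_V(v+\tau\alpha)\exp\Big\{\tau\nu+\frac{(c+\tau A-\nu V)^2}{2AV}\Big\}.$$

*Proof.* Given $-G^\top\alpha=s$, the component of $Gh+\zeta$ along $\alpha/\sqrt A$ is $N(-s^\top h/\sqrt A,1)$. The orthogonal component is independent of it, centered, and has variance $V$ in each direction. Put $s'=(s,-c-s^\top h)$ and $h'=(h,1)$. Then
$$f(s,v)=\sqrt V(2\pi A)^{-d/2}(2\pi V)^{-n/2}\exp\Big\{-\frac{\|s'\|^2}{2A}-\frac{\|v\|^2}{2V}+\frac{c^2}{2AV}\Big\}.$$
Since $s'^\top h'=-c$ and $\|h'\|^2=V$, expanding the squares shows that the exponent equals
$$-\frac{\|s'+\nu h'\|^2}{2A}-\frac{\|v+\tau\alpha\|^2}{2V}+\tau\nu+\frac{(c+\tau A-\nu V)^2}{2AV}.$$
Finally, $\|s'+\nu h'\|\ge\|s+\nu h\|$. ∎

### A.2 Comparison with Independent Samples

In this subsection the noise vector is $\xi^\circ+\zeta$. Here $\zeta\sim N(0,I_n)$, the vector $\xi^\circ$ has i.i.d. entries, and $X,\xi^\circ,\zeta$ are independent. Put $G=X\Sigma^{-1/2}$, with rows $g_j$, and $h=\Sigma^{1/2}(\theta_0-\theta)$. Then $r=Gh+\xi^\circ+\zeta$.

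**Proposition 1.** *Let $K\ge n+d$. Let $\mathcal B(h)\subset\mathbb R^{n-1}$ be a jointly Borel family of permutation-invariant sets such that*
$$\mathbb P\Big\{\big(\xi_j^\circ+\sqrt{1+\|h\|^2}\,Z_j\big)_{j<n}\in\mathcal B(h)\Big\}\le\beta\quad\text{for every }h.$$
*The following event has probability at most $K^C\beta$: we have $\|G\|_F\le K$ and $\|\xi^\circ\|_\infty\le K$, and there are a minimizer, a dual vector and an index $i$ with $r_i\ne0$ such that*
$$\|h\|\le K,\qquad1/K\le\rho\le K,\qquad\|r\|_\infty\le K,\tag{A.1}$$
*and $(r_j+\tau\alpha_j)_{j\ne i}\in\mathcal B(h)$ for all $\tau>0$.*

*Proof.* At the cost of a factor $2n$, fix $i=n$ and $\varsigma=\operatorname{sign}(r_n)$. Condition on $\xi^\circ$, with $\|\xi^\circ\|_\infty\le K$. Let $\mathcal T$ be the set of integer powers of $1+K^{-C_2}$ in $[K^{-C_1},2K^{C_1}]$, where the absolute constants $C_1,C_2$ are chosen in Step 4. Then $|\mathcal T|\le K^C$.

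*Step 1: express the data in terms of the solution.* Define $Q(h,\rho)=\mathcal P(\theta)$ if $\epsilon\|\theta\|_*\le\rho$, and $Q(h,\rho)=\infty$ otherwise. This function is proper, closed and convex. By (2.3), whenever $\epsilon\|\tilde\theta\|_*\le\tilde\rho$,
$$\mathcal P(\tilde\theta)-\mathcal P(\hat\theta)\ge\alpha^\top X(\tilde\theta-\hat\theta)-B(\tilde\rho-\rho).$$
So at the solution,
$$(s,s_0):=(-G^\top\alpha,-B)\in\partial Q(h,\rho).$$
Following Minty (1962), we parametrize the graph of $\partial Q$ by $p\in\mathbb R^{d+1}$ through
$$(h,\rho)=\operatorname{prox}_Q(p),\qquad(s,s_0)=p-(h,\rho).$$

Now treat $p$ and $\alpha'=(\alpha_j)_{j<n}$ as free parameters, and put
$$\alpha_n=\varsigma\Big(-s_0-\sum_{j<n}\max(|\alpha_j|,\rho)\Big),\qquad r_j=\operatorname{sign}(\alpha_j)(|\alpha_j|-\rho)_+ .$$
Fix $g_1,\dots,g_{n-1}$. On the open set $\{\varsigma\alpha_n>\rho>0\}\subset\mathbb R^{d+n}$, define $\Theta(p,\alpha')=(g_n,\zeta)\in\mathbb R^{d+n}$ by
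$$g_n=-\frac{s+\sum_{j<n}\alpha_jg_j}{\alpha_n},\qquad\zeta=r-\xi^\circ-Gh .$$
This map is locally Lipschitz. Let $\mathcal S$ be the part of its domain where (A.1) holds and $(r_j+\tau\alpha_j)_{j<n}\in\mathcal B(h)$ for all $\tau\in\mathcal T$.

On the event in question, the actual pair $(g_n,\zeta)$ lies in $\Theta(\mathcal S)$. The area formula (Evans and Gariepy, 2015, Section 3.3) gives
$$\int_{\Theta(\mathcal S)}\psi\le\int_{\mathcal S}\psi(\Theta)\,|\det\nabla\Theta|\qquad\text{for Borel }\psi\ge0.\tag{A.2}$$
This step does not require the minimizer to be unique.

*Step 2: compute the Jacobian.* For almost every $(p,\alpha')$, no $|\alpha_j|$ equals $\rho$, and $\operatorname{prox}_Q$ has a derivative $J$ at $p$. The matrix $J$ is symmetric with $0\preceq J\preceq I$, because $\operatorname{prox}_Q$ is the 1-Lipschitz gradient of a convex function.

Let $\alpha_n$ be free for a moment, and consider the map $(p,\alpha)\mapsto(g_n,t,\zeta)$ determined by
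$$s+G^\top\alpha=0,\qquad s_0+\sum_j\max(|\alpha_j|,\rho)-t=0,\qquad r-Gh-\xi^\circ-\zeta=0 .$$
The derivative of the left sides in $(p,\alpha)$ is the matrix of Lemma 1, with
$$W=[G,\chi],\qquad\chi_j=\operatorname{sign}(r_j),\qquad E=\operatorname{diag}(|\chi_j|),\qquad z=\#\{j:r_j=0\},$$
and with $\iota$ the last coordinate vector. Their derivative in $(g_n,t,\zeta)$ is block triangular with determinant $\pm\alpha_n^d$.

Since $\partial t/\partial\alpha_n=\varsigma$, replacing the coordinate $\alpha_n$ by $t$ has unit Jacobian. The map $\Theta$ is the restriction to $t=0$. Therefore
$$|\det\nabla\Theta|=|\alpha_n|^{-d}D([G,\chi]).$$

*Step 3: average over the design.* Put $v=r-\xi^\circ$, and use the notation $A,V,c,f$ of Lemma 2. Apply (A.2) with $\psi=\phi_1(g_n)\phi_1(\zeta)\mathbf 1\{\|G\|_F\le K\}$, and average over $g_1,\dots,g_{n-1}$. The factor $|\alpha_n|^{-d}$ accounts for the change of variable from $g_n$ to $G^\top\alpha$. So the conditional probability of the event is at most $\int_{\mathcal S}\Psi\,dp\,d\alpha'$, where
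$$\Psi=\phi_A(s)\,\mathbb E\Big[\phi_1(v-Gh)\,D([G,\chi])\,\mathbf 1\{\|G\|_F\le K\}\ \Big|\ G^\top\alpha=-s\Big].$$

Choose orthonormal bases of $\mathbb R^n$ and $\mathbb R^d$ in which $\alpha$ and $h$ lie along the first axes. The conditioning fixes the first row of $G$, and $\phi_1(v-Gh)$ depends only on the first column. Condition on that column too. The other entries are then independent standard normals, and the indicator vanishes unless this row and this column have norm at most $K$.

Apply Lemma 1(i) to the first column, then to the column $\chi$, and then to the rest of the first row. With $W$ a fully Gaussian matrix, this gives
$$\Psi\le(1+K^2)^2(1+n)\,f(s,v)\,\mathbb ED(W).\tag{A.3}$$

*Step 4: cancel the exponential factors.* For each $0\le k\le n$, there are unique $\tau,\nu>0$ with
$$\tau\nu=k+1,\qquad\nu V-\tau A=c .$$
Indeed, these equations prescribe the product and the difference of $\nu V$ and $\tau A$. On $\mathcal S$ we have
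$$1\le V\le1+K^2,\qquad K^{-2}\le A\le4nK^2,\qquad|c|\le4nK^2 .$$
So $\tau$, $\nu$ and $A$ lie in $[K^{-C_1},K^{C_1}]$ for an absolute constant $C_1$. Round them up to $\tau_k,\nu_k,A'\in\mathcal T$. If $C_2$ is large enough, then
$$k+1\le\tau_k\nu_k\le k+2,\qquad(c+\tau_kA-\nu_kV)^2\le AV,\qquad A\le A'\le(1+1/d)A .$$
The last condition gives $\phi_A\le2\phi_{A'}$ on $\mathbb R^d$. By Stirling's inequality,
$$k!\,(\tau_k\nu_k)^{-k}e^{\tau_k\nu_k}\le k!\,(k+1)^{-k}e^{k+2}\le C\sqrt{k+1}.$$
Insert Lemma 1(ii) into (A.3), and apply Lemma 2 with $(\tau_k,\nu_k)$ to the $k$th term. We obtain
$$\Psi\le K^C\sum_{\tau,\nu,A'\in\mathcal T}\Big[\phi_{A'}(s+\nu h)\det(I-J+\nu J)\Big]\prod_{j=1}^n\Big[\phi_V(r_j+\tau\alpha_j-\xi_j^\circ)\,(|\chi_j|+\tau)\Big].$$

*Step 5: integrate.* Fix one term of the sum, and first fix $p$. This fixes $h$, $\rho$, $V$ and the first bracket. The factor with $j=n$ is at most $1+\tau\le K^C$.

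For $j<n$, the map $\alpha_j\mapsto r_j+\tau\alpha_j$ is an increasing bijection of $\mathbb R$ with derivative $|\chi_j|+\tau$. By the definition of $\mathcal S$, the integral of these $n-1$ factors over $\alpha'$ is at most
$$\mathbb P\big\{(\xi_j^\circ+\sqrt VZ_j)_{j<n}\in\mathcal B(h)\mid\xi^\circ\big\}.$$
The mean of this quantity over $\xi^\circ$ is at most $\beta$, and the first bracket does not depend on $\xi^\circ$.

It remains to integrate the first bracket over $p$. We may restrict to $|s_0|\le2nK$ and $0\le\rho\le K$, since these hold on $\mathcal S$. The Lipschitz map $p\mapsto(s+\nu h,\ s_0+\nu\rho)$ is injective, by monotonicity of $\partial Q$, and has Jacobian $\det(I-J+\nu J)$. After this change of variable, $\phi_{A'}$ integrates to at most one and the last coordinate ranges over an interval of length at most $K^C$.

By Tonelli's theorem, each term contributes at most $K^C\beta$. There are at most $K^C$ terms. ∎

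### A.3 Theorem 1

*Proof.* Put $\sigma_0=\sigma\delta/(2nL)$. By (2.1), adding $\sigma_0Z$ to the noise changes its law by at most $\delta/(2n)$ in total variation. It therefore changes the law of the sample by at most $\delta/2$. So it suffices to bound the failure probability by $\delta/2$ for data with the added noise.

Dividing the responses and coefficients by $\sigma_0$ preserves the form of (2.2) and the statement (3.1). We are then in the setting of Section A.2, with $\xi_j^\circ$ distributed as $\xi/\sigma_0$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For an i.i.d. sample of size $N$ from a law $P$, and a class with growth function $\mathbb S$, they give
$$|P_N(I)-P(I)|\le\eta_0\sqrt{\max(P_N(I),P(I))}\quad\text{for all }I\text{ in the class},$$
except with probability $8\,\mathbb S(2N)e^{-N\eta_0^2/4}$. This inequality implies $|\sqrt{P_N(I)}-\sqrt{P(I)}|\le\eta_0$. For the class $\mathcal I$ we have $\mathbb S(2N)\le CN^2$.

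Take $N=n-1$, and let $P$ be the law of $\xi_1^\circ+\sqrt{1+\|h\|^2}Z$. Let $\mathcal B(h)$ be the set of samples that violate the square-root bound for some $I\in\mathcal I$. Proposition 1 applies with $\beta=Cn^2e^{-(n-1)\eta_0^2/4}$.

For each integer $\ell\ge1$, put $\Lambda=ndL\ell/\delta$ and $K=\Lambda^8$. Every minimizer with $M\le\ell$ satisfies (A.1) after the rescaling. By Markov's inequality,
$$\mathbb P(\|G\|_F>K)+\mathbb P(\|\xi^\circ\|_\infty>K)\le\frac{nd+n\sigma^2/\sigma_0^2}{K^2}\le\frac\delta{8\ell^2}.$$
Taking $\eta_0=C\sqrt{(\log\Lambda)/n}$ makes the bound of Proposition 1 at most $\delta/(8\ell^2)$ as well. The sum of these probabilities over $\ell$ is less than $\delta/2$.

Outside these events, take $\ell=\lceil M\rceil$ and any $i$ with $r_i\ne0$. For some $\tau>0$, the corrected residuals other than the $i$th satisfy the square-root bound. Restoring the $i$th changes each empirical probability by at most $1/n$. Removing the added noise from $P$ changes each probability by at most $1/n$. So (3.1) holds with the bound $\eta_0+2/\sqrt n\le\eta$. ∎

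### A.4 Theorem 2

*Proof.* Put
$$a_*=\frac{\tau\rho}\omega,\qquad b_*=\frac{(1+\tau)m+\tau\rho}\omega .$$
Then
$$\frac{b_*-a_*}m=\frac{1+\tau}\omega,\qquad\frac{a_*}\rho=\frac\tau\omega,\qquad\frac1\omega=\frac{b_*-a_*}m-\frac{a_*}\rho.\tag{A.4}$$

Let $T(t)=\mathbb P(|Z|>t)$, so that $T(a)=q$ and $T(b)=q/2$. Apply (3.1) and (3.2) at $t=0$, at $t=m$, and as $t\uparrow m$. Since $T$ is continuous, each of the quantities
$$\big|\sqrt{T(a_*)}-\sqrt q\big|,\qquad\big|\sqrt{1-T(a_*)}-\sqrt{1-q}\big|,\qquad\big|\sqrt{T(b_*)}-\sqrt{q/2}\big|\tag{A.5}$$
is at most $\eta$. As $\bar\eta\le1/20$, this gives $3/2\le T(a_*)/T(b_*)\le3$.

For $t\ge0$, the standard Gaussian tail bounds are
$$\sqrt{2/\pi}\le-(\log T)'(t)\le1+t,\qquad1-t\le T(t)\le e^{-t^2/2}.$$
Together with (A.5), they yield
$$|a-a_*|+|b-b_*|\le C\bar\eta,\qquad\frac{\log(3/2)}{1+b_*}\le b_*-a_*\le C,\qquad b_*^2\le C\log(e/q).\tag{A.6}$$

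We next sharpen the bound on $a$ to
$$|a-a_*|\le C(\bar\eta\sqrt{a_*}+\bar\eta^2).\tag{A.7}$$
If $q<1/2$, then $T(a_*)<0.6$. Hence $a_*>0.4$, and (A.7) follows from (A.6). If $q\ge1/2$, the middle term of (A.5) gives
$$|a-a_*|\le C|T(a_*)-q|\le C\eta\big(2\sqrt{1-T(a_*)}+\eta\big),$$
and $1-T(a_*)\le a_*$.

By (A.4) and (A.6), $a_*\le(b_*-a_*)\rho/m\le C\rho/m$. Subtracting the last identity in (A.4) from (3.3), and using (A.6) and (A.7), proves (3.4).

The same relations give
$$\frac\omega m=\frac{1+a_*\omega/\rho}{b_*-a_*}\le C\log(e/q)\Big(1+\frac\omega\rho\Big).$$
Since $1/\sqrt{m\rho}\le1/m+1/\rho$, multiplying (3.4) by $\omega$ proves (3.5).

If $\Delta\le1/2$, then $\hat\omega>0$, and each term of (2.4) has relative error at most $(1-\Delta)^{-2}-1\le6\Delta$. ∎

### A.5 Cross Validation

*Proof of Theorem 3.* Constants in this proof may depend on $\kappa$, and in the last paragraph on $L$. Put $\lambda=\|\hat\theta-\theta_0\|_\Sigma$. Then $U$ has the law of $\xi+\lambda Z$, and $\kappa\omega\le\lambda\le\omega$. Let $F$ be the distribution function of $|U|$.

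By (2.3), $|r_i+\tau\alpha_i|=\tau|\alpha_i|+(|\alpha_i|-\rho)_+$. So (3.1) gives
$$\big|\hat F(t)-F\big(\tau\rho t+\rho(t-1)_+\big)\big|\le2\eta\qquad(t\ge0).\tag{A.8}$$
At $t=1$, this shows that $\mathbb P(|U|>\tau\rho)\ge q-2\eta\ge\kappa/2$, provided $c_\kappa$ is small. By Chebyshev's inequality, $\tau\rho\le\omega\sqrt{2/\kappa}$. Consequently $\tau\le C$ and $(1+\tau)\rho\le C\lambda$. Since $\mathbb P(|\xi|\le2\sigma)\ge3/4$, we also have
$$\rho F'(\tau\rho)\ge\frac{3\rho}{4\lambda}\,\phi_1\Big(\frac{\tau\rho+2\sigma}\lambda\Big)\ge\frac1C.\tag{A.9}$$

With ${\rm He}_j$ the $j$th Hermite polynomial,
$$|\Phi^{(j)}(t)|=\big|\mathbb E[{\rm He}_j(Z)\mathbf 1\{Z\le t\}]\big|\le\sqrt{j!}.$$
Hence $|F^{(j)}|\le2\sqrt{j!}/\lambda^j$. Put $k=\lceil\log n\rceil$. Let $T_-$ and $T_+$ be the Taylor polynomials of degree $k$, at $t=1$, of the functions $F(\tau\rho t)$ and $F(\tau\rho t+\rho(t-1))$. Their errors on $[0,1]$ and $[1,2]$ are at most
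$$\frac{2C^{k+1}}{\sqrt{(k+1)!}}\le\frac{C'}n .$$

By (A.8) and the optimality of $\Pi_\pm$, we have $|\Pi_\pm-T_\pm|\le C\eta$ on the respective intervals. Markov's polynomial inequality states that $\|\Pi'\|_\infty\le2k^2\|\Pi\|_\infty$ for a polynomial of degree at most $k$ on an interval of length one. Therefore
$$|\Pi_-'(1)-\tau\rho F'(\tau\rho)|+|\Pi_+'(1)-(1+\tau)\rho F'(\tau\rho)|\le C\eta\log^2n .$$
With (A.9) and $c_\kappa$ small enough, this gives $|\hat\tau-\tau|\le C\eta\log^2n$.

Put $t_n=\rho\log n$. If $|r_i|\ge t_n$, the $i$th summand of CV is the same for $\hat\tau$ and for $\tau$. Otherwise $|\alpha_i|\le\rho+t_n$. So replacing $\hat\tau$ by $\tau$ changes CV by at most
$$2|\hat\tau-\tau|(\rho+t_n)(t_n+\rho').$$
By (3.1) and integration by parts, then replacing $\mu_{n,\tau}$ by $\mu$ changes it by at most $2\eta(t_n+\rho')^2$.

Finally, $U$ has sub-Gaussian norm at most $C\omega$, and $t_n\ge\kappa\omega\log n$. So removing the truncation changes the expectation by at most $C(\omega^2+\rho'^2)/n$. The three errors sum to at most $C\eta\log^4n\,(\omega^2+\rho'^2)$, and $\mathcal R\ge\omega^2+\rho'^2$. ∎
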